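# A Short Proof of a Reduction Theorem for Lossless Electrical Networks with Constant Power Loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the differential algebraic model of a connected, lossless power network with fixed voltage magnitudes and constant power loads. Monshizadeh, De Persis, van der Schaft, and Scherpen related its solutions to those of an explicit ordinary differential equation built on the projected incidence matrix. We give a shorter proof of their theorem by observing that the reduced angle equation is the time derivative of Kirchhoff's two laws, written without the load angles. One direction follows by differentiating, and the other, for compatible initial conditions, by integrating. The argument covers all differentiable solutions along which the load flow Jacobian is nonsingular. When the angle differences across the lines stay in $(-\pi/2,\pi/2)$, we also show that differentiability of the load angles need not be assumed.

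## I. Introduction

Frequency dynamics in power networks are commonly studied through models that place generators and loads at different buses [2]. The generators obey swing equations, while each constant power load imposes a nonlinear constraint on the voltage angles. The result is a system of differential algebraic equations (DAE).

The literature handles such constraints in two ways. One is to keep them, and to rely on the implicit function theorem for their local solvability; see e.g. [3], [4]. The other is to pass to ordinary differential equations (ODE). For linear networks this is achieved by Kron reduction [5], [6], whose nonlinear counterpart in [7] is expressed through an implicitly defined solution of the constraints. An explicit ODE can also be obtained by differentiating the constraints, provided their Jacobian in the algebraic variables is nonsingular. This is classical index reduction [8]; see [9, Prop. 1] for power systems and [10] for a stabilized version. It keeps the algebraic variables, here the load angles, as states.

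Monshizadeh, De Persis, van der Schaft, and Scherpen [1] introduced the projected incidence matrix and used it to write an explicit ODE whose states are the generator frequencies and the angle differences across the lines. Their main result, [1, Thm. 6], has two parts. A solution of the DAE with angle differences in $(-\pi/2,\pi/2)$ yields a solution of the ODE. Conversely, a solution of the ODE with a compatible initial condition comes from a solution of the DAE. The first part is proved by index reduction. The second has a separate and longer proof, which selects nodal angles at each time, corrects their common drift, verifies the correction, and appeals to a conservation law.

In this paper, we obtain both parts from one equivalence. We write Kirchhoff's voltage law as membership in a fixed subspace, so that the load angles do not appear. The reduced angle equation is then exactly the time derivative of this law and of the power balance at the loads. No drift arises, and the conservation law needs no separate proof. No result of [1] is used.

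The ingredients are classical. Differentiating a constraint and recovering it from its initial value is the principle behind [8]. Lemma 2 below is the unique solvability of Kirchhoff's equations with prescribed boundary potentials (see e.g. [11] for positive weights), and the underlying projection is already pointed out in [1]. Interior potentials are discarded by means of the same subspace in [6, Thm. 1], for linear RL circuits. Our contribution is to combine these facts into a proof of [1, Thm. 6] that takes a few lines.

The paper is arranged as follows. Section II recalls the model. Section III characterizes the projected incidence matrix through a linear network, and Section IV proves the theorem. Section V, which that proof does not need, treats the regularity of the load angles. Section VI concludes.

## II. Power Network

Let $\mathcal G$ be a connected undirected graph with $m$ edges, whose nodes consist of $n_g\ge1$ generators and $n_\ell\ge1$ loads. Orient the edges arbitrarily, and let $B=\operatorname{col}(B_G,B_L)$ be the incidence matrix, split into generator and load rows. Here $\operatorname{col}$ denotes vertical stacking. The voltage angles are split in the same way, $\theta=\operatorname{col}(\theta_G,\theta_L)$, so that
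$$B^T\theta=B_G^T\theta_G+B_L^T\theta_L .$$

Note that $B_L^T$ is injective. Indeed, if $B_L^Tz=0$, then $\operatorname{col}(0,z)$ takes equal values at the two ends of every edge. By connectivity it is constant, and hence zero.

With lossless lines and fixed voltage magnitudes, the network model [1, Eq. (24)] reads
$$\dot\theta_G=\omega_G, \tag{1a}$$
$$M\dot\omega_G=-A\omega_G-B_G\Gamma\sin(B^T\theta)+u, \tag{1b}$$
$$0=-B_L\Gamma\sin(B^T\theta)+p^*. \tag{1c}$$
The positive diagonal matrices $M$, $A$, and $\Gamma$ contain the inertias, damping coefficients, and line weights. The input $u$ is the generated power and may depend on time. The vector $p^*$ of load injections is constant. Scalar functions act on vectors entrywise.

A *solution* on $\mathcal I=[0,T)$ is a differentiable trajectory satisfying the equations at every $t\in\mathcal I$, with one-sided derivatives at $0$. This agrees with the derivation in [1], which uses $\dot\theta_L$. Section V shows that requiring less of $\theta_L$ would add no solutions under the angle restriction of [1].

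## III. Linear Model

We begin with a linear network on $\mathcal G$, in which edge differences $v\in\mathbb R^m$ produce flows $Wv$. The matrix $W$ is diagonal, and its entries may have any sign.

**Definition 1** (cf. [1, Def. 1]). If $K=B_LWB_L^T$ is nonsingular, the *projected incidence matrix* with weights $W$ is
$$B_S[W]=B_G\left(I-WB_L^TK^{-1}B_L\right). \tag{2}$$

Since $B_L^T$ is injective, $K$ is nonsingular whenever the weights are positive. We need only the following property of (2).

**Lemma 2.** *Let $K$ be nonsingular, $v\in\mathbb R^m$, and $w\in\mathbb R^{n_g}$. Then $v=B_S[W]^Tw$ if and only if*
$$v-B_G^Tw\in\operatorname{im}B_L^T,\qquad B_LWv=0. \tag{3}$$

**Proof.** The first condition says that $v=B_G^Tw+B_L^Tz$ for some $z$. For such $v$, the second says that $Kz=-B_LWB_G^Tw$. Hence (3) has exactly one solution, namely $v=(I-B_L^TK^{-1}B_LW)B_G^Tw=B_S[W]^Tw$. ∎

The conditions (3) are Kirchhoff's laws: $v$ derives from a potential equal to $w$ at the generators, and the flows balance at the loads.

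**Example 3.** As in [1, Ex. 3], join two generators through one load, with $B_G=\operatorname{diag}(1,-1)$, $B_L=[-1\;\;1]$, and $W=\operatorname{diag}(a,b)$. Then (3) reads $v_1+v_2=w_1-w_2$ and $av_1=bv_2$. For $a+b\neq0$, we find the voltage divider formula
$$B_S[W]^Tw=\frac{w_1-w_2}{a+b}\operatorname{col}(b,a).$$

## IV. Nonlinear Model

We now return to (1). For $\eta\in\mathbb R^m$, let $\Gamma'(\eta)=\Gamma\operatorname{diag}(\cos\eta_k)$ be the Jacobian of the line flows $\Gamma\sin\eta$, and put $B_S(\eta)=B_S[\Gamma'(\eta)]$. This matrix is defined and continuous on
$$\mathcal D=\{\eta\in\mathbb R^m \mid B_L\Gamma'(\eta)B_L^T\text{ is nonsingular}\}.$$
Up to sign, $B_L\Gamma'(\eta)B_L^T$ is the load flow Jacobian, that is, the derivative of (1c) with respect to $\theta_L$. The set $\mathcal D$ contains $\Omega=(-\frac\pi2,\frac\pi2)^m$, where the weights $\Gamma'(\eta)$ are positive.

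The reduced model [1, Eqs. (32), (33)] is
$$\dot\eta=B_S^T(\eta)\,\omega_G, \tag{4a}$$
$$M\dot\omega_G=-A\omega_G-B_G\Gamma\sin\eta+u. \tag{4b}$$
Along any solution of (4) we have $\eta(t)\in\mathcal D$, since otherwise (4a) is undefined.

The following is [1, Thm. 6], with $\Omega$ enlarged to $\mathcal D$ in the first statement.

**Theorem 4.** *Fix $u$, $p^*$, and $\mathcal I=[0,T)$.*

*(i) If $(\theta_G,\theta_L,\omega_G)$ solves (1) on $\mathcal I$, and $\eta=B^T\theta$ stays in $\mathcal D$ (in particular, if it stays in $\Omega$), then $(\eta,\omega_G)$ solves (4) on $\mathcal I$.*

*(ii) If $(\eta,\omega_G)$ solves (4) on $\mathcal I$, and*
$$\eta(0)\in\operatorname{im}B^T,\qquad B_L\Gamma\sin\eta(0)=p^*, \tag{5}$$
*then $\eta=B^T\theta$ for some $\theta=\operatorname{col}(\theta_G,\theta_L)$ such that $(\theta_G,\theta_L,\omega_G)$ solves (1) on $\mathcal I$.*

**Proof.** Equations (1b) and (4b) coincide when $\eta=B^T\theta$, so only the other equations are at issue. Given $\eta$ and $\theta_G$, there is a $\theta_L$ satisfying $\eta=B^T\theta$ and (1c) if and only if
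$$\eta-B_G^T\theta_G\in\operatorname{im}B_L^T,\qquad B_L\Gamma\sin\eta=p^*. \tag{6}$$
If $\dot\theta_G=\omega_G$ and $\eta$ is differentiable with values in $\mathcal D$, then Lemma 2, with $v=\dot\eta$, $w=\omega_G$, and $W=\Gamma'(\eta)$, shows that (4a) holds if and only if
$$\frac{d}{dt}\left(\eta-B_G^T\theta_G\right)\in\operatorname{im}B_L^T,\qquad \frac{d}{dt}\,B_L\Gamma\sin\eta=0. \tag{7}$$

(i) Here (6) holds on $\mathcal I$. As $\operatorname{im}B_L^T$ is a fixed subspace, differentiating gives (7), and thus (4a).

(ii) Write $\eta(0)=B^T\operatorname{col}(\theta_G^0,\theta_L^0)$ and set $\theta_G(t)=\theta_G^0+\int_0^t\omega_G(\tau)\,d\tau$, so that (1a) holds. Then (6) holds at $t=0$ by (5), and (7) holds on $\mathcal I$ by (4a). Integrating (7) gives (6) on $\mathcal I$, which supplies the required $\theta_L$. Since $B_L^T$ is injective,
$$\theta_L=(B_LB_L^T)^{-1}B_L\left(\eta-B_G^T\theta_G\right), \tag{8}$$
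so $\theta_L$ is differentiable. ∎

**Remark 5.** For comparison, the proof of the second statement in [1] has five steps:

1. It defines load frequencies $\omega_L$ from $\eta$ and $\omega_G$.
2. It shows that $\operatorname{im}B^T$ is invariant, and selects $\delta(t)$ with $B^T\delta=\eta$.
3. It sets $\theta=\delta-\alpha\mathbf 1$, where $\mathbf 1$ is the all-ones vector and $\alpha$ is built from averages of $\delta$ and of the integrated frequencies.
4. It shows that $\dot\theta=\operatorname{col}(\omega_G,\omega_L)+\beta\mathbf 1$, and then computes that $\beta=0$.
5. It recovers (1c) from a conservation law [1, Prop. 7], proved through a matrix identity [1, Prop. 2(ii)].

The first statement rests on a further derivation [1, Eqs. (29)–(32)]. Of these computations, the proof above keeps one linear solve, which is inherent in the definition of $B_S$, and one use of the chain rule. Each serves both statements. General index reduction [8]–[10] leads to an ODE in the nodal angles, after which the passage to and from the edge variables remains to be made. In (6) and (7), the two tasks are done together.

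**Remark 6.** The second half of (7) says that $B_L\Gamma\sin\eta$ is conserved along every solution of (4). This recovers [1, Prop. 7] without the restriction to $\Omega$.

## V. Regularity of the Load Angles

Since $\dot\theta_L$ does not occur in (1), one may prefer not to assume that it exists. For continuous $\theta_L$, its existence is usually deduced from the implicit function theorem [3]. Inside $\Omega$, Lemma 2 gives it directly, and even continuity is automatic.

**Proposition 7.** *Let $\theta_G$ be differentiable on $\mathcal I$. Let $\theta_L$ be any function such that (1c) holds and $\eta=B^T\theta\in\Omega$ at every $t\in\mathcal I$. Then $\theta_L$ is differentiable on $\mathcal I$.*

**Proof.** Fix $t\in\mathcal I$, and for $s\in\mathcal I$ put
$$v=\eta(s)-\eta(t),\qquad w=\theta_G(s)-\theta_G(t),\qquad \sigma=\sin\eta(s)-\sin\eta(t).$$
Then $v-B_G^Tw\in\operatorname{im}B_L^T$, and $B_L\Gamma\sigma=0$ by (1c). The sine is increasing and $1$-Lipschitz on $(-\frac\pi2,\frac\pi2)$, so $\sigma_k^2\le\sigma_kv_k$ for each edge $k$. Therefore
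$$\sigma^T\Gamma\sigma\le\sigma^T\Gamma v=\sigma^T\Gamma B_G^Tw .$$
As $\sigma$ is bounded, the right-hand side tends to zero when $s\to t$. Hence $\sigma\to0$, and continuity of the arcsine gives $\eta(s)\to\eta(t)$.

By the mean value theorem on each edge, $\Gamma\sigma=\Gamma'(\zeta)v$ for some $\zeta\in\Omega$ with each $\zeta_k$ between $\eta_k(t)$ and $\eta_k(s)$. Thus (3) holds with $W=\Gamma'(\zeta)$, and Lemma 2 yields
$$v=B_S^T(\zeta)\,w.$$
Divide by $s-t$ and let $s\to t$. Since $\zeta\to\eta(t)$, the derivative $\dot\eta(t)$ exists. By (8), so does $\dot\theta_L(t)$. ∎

Consequently, under the hypothesis $B^T\theta\in\Omega$ made in [1], Theorem 4(i) holds with no regularity assumption on $\theta_L$.

**Example 8.** In Proposition 7, $\Omega$ cannot be replaced by $\mathcal D$. Take one generator and one load, with $B=\operatorname{col}(1,-1)$, $\Gamma=1$, and $p^*=0$. Let $\theta_G=0$, and let $\theta_L$ jump from $0$ to $\pi$. Then (1c) holds at all times and $B_L\Gamma'(\eta)B_L^T=\pm1$, yet $\theta_L$ is discontinuous.

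## VI. Conclusions

For connected lossless networks with fixed voltage magnitudes, we have shown that the angle equation of the reduced model in [1] is the time derivative of the Kirchhoff laws (6), wherever the load flow Jacobian is nonsingular. The reduction theorem follows by differentiating these laws in one direction, and by integrating from a compatible initial condition in the other. When all angle differences stay in $(-\pi/2,\pi/2)$, the same linear lemma also gives differentiability of the load angles. The stability analysis and controller design in [1, Sec. V] build on the reduced model and have not been revisited here.
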